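\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}

\title{Multivariate Binomial Moments and Optimal Bonferroni-type Bounds: a Complexity Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fix a number of families of events, and a finite, downward closed set of their mixed binomial moments which includes all the means. Let $X$ be the vector of counts, and let the family sizes and the moments be given in binary. We show that the optimal bounds for $P(X\ge u)$ and $P(X=u)$ behave in one of two ways. Either they can be computed exactly in polynomial time, or, for every fixed $u$ with positive entries and $0<\eps<1/4$, it is NP-hard to distinguish moments which determine the probability to within $\eps$ from moments which allow every value in $[\eps,1-\eps]$. The second case holds when some group of families, with known variances and connected by known covariances, carries two moments of order three and one of order four. The first holds otherwise. For the moments $S_{i,j}$, $1\le i\le k$, $1\le j\le l$, of the bivariate Gumbel and Fr\'echet inequalities, the optimal bounds for $P(S\ge1,T\ge1)$ can be approximated efficiently to any relative accuracy if $\min(k,l)\le2$, and are hard in the above sense if $k,l\ge3$.

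\medskip
\noindent\emph{Keywords:} multivariate binomial moments, Bonferroni-type inequalities, discrete moment problem, hardness of approximation
\end{abstract}

\section{Introduction}

Ding and Seneta (2015) carry the inequalities of Fr\'echet, Gumbel and Chung from one family of events to two. Their bounds for $P(S\ge u,T\ge v)$ are linear in the bivariate binomial moments, and arise from multiplying univariate expressions at each sample point. They compare these bounds with those of Galambos and Xu (1993) and Chen and Seneta (1995). Behind such comparisons lies the basic question of the subject: what are the best bounds that a given set of moments allows, and can they be found?

For one family the answer is well understood. Dawson and Sankoff (1967) and Boros and Pr\'ekopa (1989) give optimal bounds of low order in closed form, and Pr\'ekopa (1990) treats arbitrary order. For several families, Pr\'ekopa (1992) and M\'adi-Nagy and Pr\'ekopa (2004) pose the question as a linear programme and construct special classes of bounds, but no comparable general solution has emerged. The present paper determines, for every downward closed set of moments of any fixed number of families, whether an efficient solution is possible. When exact computation is hard, so is every nontrivial additive approximation.

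Suppose there are $d$ families, of $n_1,\dots,n_d$ events, and let $X_i$ be the number of events of the $i$th family which occur. For $\alpha\in\mathbb N^d$, where $\mathbb N=\{0,1,\dots\}$, the binomial moment of \emph{order} $\alpha_1+\dots+\alpha_d$ is
\[
S_\alpha=E\binom X\alpha,\qquad \binom x\alpha=\prod_{i=1}^d\binom{x_i}{\alpha_i}.
\]
By Gumbel's Identity this is a Bonferroni sum of probabilities of intersections. Every distribution on $\prod_i\{0,\dots,n_i\}$ comes from some families of events, so we work with distributions throughout. When $d=2$ we also write $(S,T)$ for $X$ and $m,n$ for the sizes.

Let $D\subset\mathbb N^d$ be finite and let $\mathcal E$ be $\{X\ge u\}$ or $\{X=u\}$, inequalities between vectors being coordinatewise. The \emph{optimal bounds} $L$ and $U$ are the least and greatest values of $P(\mathcal E)$ over all distributions having given moments $S_\alpha$, $\alpha\in D$. Every value between them is attained. If $0\in D$, linear programming duality gives
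\begin{equation}\label{dual}
L=\max\Big\{\sum_{\alpha\in D}c_\alpha S_\alpha:\ \sum_{\alpha\in D}c_\alpha\binom x\alpha\le 1_{\mathcal E}(x)\ \text{ for all }x\in\prod_i\{0,\dots,n_i\}\Big\},
\end{equation}
and similarly for $U$. Thus $L$ is the value of the best linear Bonferroni-type inequality, and no nonlinear inequality does better.

The programme (\ref{dual}) has one constraint for each sample point. The merit of a closed form is that it avoids visiting them all: the bounds of Dawson and Sankoff, Gumbel, Fr\'echet and Chung are evaluated in time polynomial in the number of digits of the data. This is our meaning of \emph{polynomial time}. \emph{The dimension $d$ and the set $D$ are fixed. The input consists of the sizes $n_i$ and the rational moments of some distribution, written in binary.}

Section 2 states the results and compares them with earlier work. Sections 3 and 4 prove hardness, and Section 5 gives the algorithms. Three lemmas used in Section 3 are proved in Section 6.

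\section{Optimal Bounds in Terms of Binomial Moments}

\subsection{The Dichotomy Theorem}

Call a finite set $D\subset\mathbb N^d$ a \emph{lower set} if it contains the unit vectors $e_1,\dots,e_d$, and contains $\beta\in\mathbb N^d$ whenever $\beta\le\alpha\in D$. The polynomials $\binom x\alpha$, $\alpha\in D$, then span the same space $V_D$ as the monomials $x^\alpha$, $\alpha\in D$, and $V_D$ is invariant under translation.

Form a graph whose vertices are the $i$ with $2e_i\in D$, two vertices $i,j$ being adjacent when $e_i+e_j\in D$. Call $D$ \emph{wild} if, for some connected component of this graph, the elements of $D$ supported in that component include two of order three and one of order four. Otherwise call $D$ \emph{tame}.

\begin{theorem}\label{main}
Let $D$ be a lower set, and let $\mathcal E$ be $\{X\ge u\}$ or $\{X=u\}$.
\begin{enumerate}
\item[(a)] If $D$ is tame, then $L$ and $U$ can be computed exactly in polynomial time, together with linear inequalities and distributions which attain them. Here $u$ may be part of the input.
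\item[(b)] If $D$ is wild, fix any $u$ with positive entries, any $p\in[0,1]$ and any $0<\eps<1/4$. It is NP-hard to distinguish between
\begin{equation}\label{gap}
p-\eps\le L\le U\le p+\eps\qquad\text{and}\qquad L\le\eps,\ \ U\ge1-\eps .
\end{equation}
This remains so when a distribution with the given moments is supplied with the input.
\end{enumerate}
\end{theorem}

The criterion is easily read off for the usual choices of $D$.
\begin{center}
\begin{tabular}{ll}
Moments given & Wild exactly when\\ \hline
all of order at most $w$, with $d\ge2$ & $w\ge4$\\
$S_{i,j}$ for $0\le i\le k$, $0\le j\le l$ & $\min(k,l)\ge2$\\
$S_{1,1}$, with $S_{i,0}$ for $i\le k$ and $S_{0,j}$ for $j\le l$ & $\min(k,l)\ge3$ and $\max(k,l)\ge4$
\end{tabular}
\end{center}
In particular, eight moments of two counts already give (\ref{gap}), whereas every lower set for a single count is tame.

\begin{corollary}\label{cor}
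Let $D,u,\eps$ be as in Theorem \ref{main}(b), and assume ${\rm P}\ne{\rm NP}$. Neither $L$ nor $U$ can be approximated in polynomial time within any additive constant less than $1/2$. Every valid lower bound which is computable in polynomial time is at most $\eps$ on some data with $L\ge1-\eps$. Every such upper bound is at least $1-\eps$ on some data with $U\le\eps$.
\end{corollary}

\subsection{The Moments of the Fr\'echet, Gumbel and Chung Bounds}

The Chung-type bounds of Ding and Seneta (2015) for $P(S\ge u,T\ge v)$ use
\begin{equation}\label{chung}
S_{i,j},\qquad u\le i\le k,\quad v\le j\le l .
\end{equation}
At $u=v=1$ these are also the moments in their Fr\'echet and Gumbel bounds. No marginal moments occur, so the indices do not form a lower set. There is again a sharp threshold.

\begin{theorem}\label{second}
Fix $1\le u\le k$ and $1\le v\le l$. Let $L,U$ be the optimal bounds for $P(S\ge u,T\ge v)$ given the moments (\ref{chung}).
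\begin{enumerate}
\item[(a)] If $k\le u+1$ or $l\le v+1$, then $U$ can be computed exactly in polynomial time, and $L$ within a factor $1+\eps$ in time polynomial in the input length and $1/\eps$.
\item[(b)] If $k\ge u+2$ and $l\ge v+2$, then the conclusions of Theorem \ref{main}(b) and Corollary \ref{cor} hold.
\end{enumerate}
\end{theorem}

\subsection{Comparison}

Kaski, Mannila and Mohapatra (2026) prove that exact optimal bounds for a union are NP-hard when individual intersection probabilities are given; see also Pitowsky (1991). There the number of data grows with the number of events. Here it is constant, and the hardness holds with the largest possible additive gap.

The constraints in (\ref{dual}) connect our problem with polynomial minimization over integer points. Quartics in the plane are NP-hard to minimize: De Loera et al.\ (2006) deduce this by squaring the quadratic congruence of Manders and Adleman (1978). Cubics in the plane are tractable by Del Pia et al.\ (2016). In any fixed dimension, Ari and Hildebrand (2026a,b) handle quadratics and cubics on polytopes, and Wei independently handled quadratics (see Wei, 2026, \S1). The case of Theorem \ref{main}(a) in which all orders are at most three follows from this work by the ellipsoid method. Steps 1 to 3 of our \S5.1 are the argument of Ari and Hildebrand specialized to boxes, included because the remaining tame case builds on them.

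Our hardness proof borrows the Chinese remainder encoding of Manders and Adleman, and the device of squaring it. Those alone give neither the gap (\ref{gap}) nor hardness for a set such as $\{0,1,2\}^2$, which contains no pure fourth power. The new steps are a univariate construction which produces the gap, and a shear which brings all wild sets to a common form. To our knowledge the classification and the gap have not appeared before.

\section{A Bivariate Construction}

Write $\mu(f)=\int f\,d\mu$, and $\delta_x$ for a unit mass at $x$. Two measures are \emph{$D$-equivalent} if they agree on $V_D$. We reduce from {\sc Subset Sum}: given positive integers $a_1,\dots,a_N,A$, does some subset of the $a_i$ have sum $A$? This problem is NP-complete (Karp, 1972).

\begin{proposition}\label{core}
Fix a wild lower set $D\subset\mathbb N^2$, numbers $p\in[0,1]$ and $\eps\in(0,1)$, and an integer $u_0\ge0$. From an instance of {\sc Subset Sum} one can compute in polynomial time integers $m,n$ and a rational probability measure $\mu$ on $\Omega_+=\{0,\dots,m\}\times\{0,\dots,n\}$, with a bounded number of atoms, having the following properties. Put
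\[
\Omega=\{-u_0,\dots,m\}\times\{-u_0,\dots,n\},\qquad \Phi=\{(s,t)\in\Omega: s\ge1/\eps,\ t\ge1\},
\]
and let $\mathbf 0$ be the origin.
\begin{enumerate}
\item[(a)] If the instance has no solution, every probability measure $\mu'$ on $\Omega$ which is $D$-equivalent to $\mu$ satisfies $\mu'\{\mathbf 0\}\ge p-\eps$ and $\mu'(\Phi)\ge1-p-\eps$.
\item[(b)] If it has a solution, there are probability measures $\mu_0,\mu_1$ on $\Omega_+$, both $D$-equivalent to $\mu$, with $\mu_0(\Phi)\ge1-\eps$ and $\mu_1\{\mathbf 0\}\ge1-\eps$.
\end{enumerate}
\end{proposition}

The idea is that the moments confine almost all the mass to the lattice points of a parabola. Along the parabola the problem is univariate. A solution of the instance creates extra lattice points there, and these free the mass at the origin.

\subsection{Three Lemmas}

The first lemma gives a univariate distribution whose mass at $0$ is determined by four moments on one support, but is almost unconstrained by $r$ moments on a larger support.

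\begin{lemma}\label{uni}
Let $r\ge4$, $p\in[0,1]$ and $\eps\in(0,1)$. There are finite sets $Z_0\subset Z\subset\mathbb N$ with $0\in Z_0$, rational probability weights $(\lambda_z)_{z\in Z_0}$, polynomials $q^-,q^+$ of degree at most four, and a rational $\eps_1\in(0,1/4)$ with the following property. Suppose $\zeta_0=0$ and $|\zeta_z-z|\le\eps_1$ for $z\in Z$, and put $\lambda=\sum_{z\in Z_0}\lambda_z\delta_{\zeta_z}$. Then:
\begin{enumerate}
\item[(i)] $q^-(\zeta_z)<1_{\{z=0\}}<q^+(\zeta_z)$ for $z\in Z_0$, while $\lambda(q^-)>p-\eps$ and $\lambda(q^+)<p+\eps$;
\item[(ii)] there are probability measures $\lambda^0,\lambda^1$ on $\{\zeta_z:z\in Z\}$ which agree with $\lambda$ on polynomials of degree at most $r$, with $\lambda^0\{0\}<\eps$ and $\lambda^1\{0\}>1-\eps$.
\end{enumerate}
\end{lemma}

The second realizes these two supports by a quadratic congruence.

\begin{lemma}\label{arith}
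Fix finite sets $Z_0\subset Z\subset\mathbb N$ with $0\in Z_0$, a rational $\eps_1\in(0,1/4)$ and an integer $u_0\ge0$. From an instance of {\sc Subset Sum} one can compute in polynomial time integers $b,c,n$ with $u_0<n<b$ and $|c|<b$, a rational $\Lambda\ge1$, and elements $t_z$, $z\in Z_0$, of
\[
\mathcal T=\{t\in\mathbb Z:\ -u_0\le t\le n,\ \ b\text{ divides }t(c-t)\}
\]
such that $t_0=0$, $|t_z/\Lambda-z|\le\eps_1$, and the following holds. If the instance has no solution, then $\mathcal T=\{t_z:z\in Z_0\}$. If it has a solution, then for each $z\in Z\setminus Z_0$ there is also a $t_z\in\mathcal T$ with $|t_z/\Lambda-z|\le\eps_1$.
\end{lemma}

The third shows that, after a large shear, only the \emph{number} of moments of each order matters. It is an elementary instance of passing to generic initial monomials.

\begin{lemma}\label{shear}
Let the lower set $D\subset\mathbb N^2$ have $N_h$ elements of order $h$, and put $D^*=\{(i,j)\in\mathbb N^2:j<N_{i+j}\}$. For an integer $B\ge1$ put $y=s-Bt$. Then the space $V_D$ of polynomials in $(s,t)$ has a basis
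\begin{equation}\label{basis}
f_{i,j}=t^iy^j+\sum_{j'=N_{i+j}}^{i+j}\gamma_{i,j,j'}\,B^{\,j-j'}\,t^{\,i+j-j'}y^{j'},\qquad (i,j)\in D^*,
\end{equation}
where the constants $\gamma_{i,j,j'}$ depend only on $D$.
\end{lemma}

\subsection{The Distribution}

We begin the proof of Proposition \ref{core}. Let $k$ be the largest order in $D$. Increasing $u_0$ only strengthens the claim, so assume $u_0\ge k$. Apply Lemma \ref{uni} with $r=2k$ and with $\eps/2$ in place of $\eps$. Then apply Lemma \ref{arith}, and take $\zeta_z=t_z/\Lambda$ whenever $t_z$ exists, and $\zeta_z=z$ otherwise. Put
\[
\eta=b^{-\kappa},\qquad B=\eta^{-2},\qquad m=2Bb,
\]
where $\kappa$ is a large integer constant. We write $O^*(x)$ for a quantity bounded in absolute value by $b^Kx$, where $K$ depends only on $D,p,\eps,u_0$, and in particular not on $\kappa$. Since $b\ge2$, we can make any term $O^*(\eta)$ as small as we wish by the choice of $\kappa$.

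Use the coordinates $(t,y)$ of Lemma \ref{shear}. On $\Omega$ we have $|t|\le b$ and $|y|\le3Bb$. The polynomial
\[
\Pi=by-t(c-t)
\]
is integer-valued on $\Omega$, and vanishes only at points with $t\in\mathcal T$. The point of the parabola $\Pi=0$ with $t=0$ is the origin. For $t\in\mathcal T$ with $t\ge1$, the point of the parabola has $|y|\le2b$, so $B-2b\le s\le m$. It therefore lies in $\Phi$ when $\kappa$ is large.

For a measure $\lambda'$ on the points $t_z/\Lambda$, let $\widehat{\lambda'}$ be the measure with the same masses at the points of the parabola with $t=t_z$. Let $\rho$ be the uniform distribution on
\[
G=\{(t,y)\in\mathbb Z^2:1\le t\le k+1,\ 0\le y\le k\}\subset\Omega_+ .
\]
Define
\[
\mu=(1-\eta)\widehat\lambda+\eta\rho .
\]
This uses only the $t_z$ with $z\in Z_0$, so it is computable in polynomial time.

\subsection{Instances Without a Solution}

Since $D$ is wild, $N_2=3$, $N_3\ge2$ and $N_4\ge1$. Hence $D^*$ contains the exponents of
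\begin{equation}\label{nine}
1,\quad t,\quad y,\quad t^2,\quad ty,\quad y^2,\quad t^3,\quad t^2y,\quad t^4 .
\end{equation}
The first six lie in $V_D$. The last three have $j\le1$, and for $j\le1$ and $j<j'\le4$ we have on $\Omega$
\[
B^{\,j-j'}|y|^{j'}=B^{-1}|y|^{j+1}(|y|/B)^{j'-j-1}\le B^{-1}(1+y^2)(3b)^3 .
\]
By (\ref{basis}), each monomial in (\ref{nine}) therefore differs from an element of $V_D$ by $O^*((1+y^2)/B)$, uniformly on $\Omega$.

Let $\mu'$ be a probability measure on $\Omega$ which is $D$-equivalent to $\mu$. As $y^2\in V_D$, we have $\mu'(y^2)=\mu(y^2)=O^*(1)$. Consequently
\begin{equation}\label{transfer}
\mu'(F)=\mu(F)+O^*(1/B)
\end{equation}
for every linear combination $F$ of the monomials (\ref{nine}) with coefficients $O^*(1)$. Two such combinations are
\[
F^\pm=q^\pm(t/\Lambda)\pm K_0\Pi^2,\qquad K_0=1+\max_{\pm}\max_{|t|\le b}|q^\pm(t/\Lambda)| .
\]
We claim that
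\begin{equation}\label{point}
F^-\le1_{\{\mathbf 0\}},\qquad F^+\ge1-1_\Phi\qquad\text{on }\Omega .
\end{equation}
Where $\Pi\ne0$ we have $\Pi^2\ge1$, so $F^-\le-1$ and $F^+\ge1$. Where $\Pi=0$, Lemma \ref{arith} gives $t=t_z$ for some $z\in Z_0$. The point is then the origin if $z=0$ and lies in $\Phi$ otherwise, so (\ref{point}) follows from Lemma \ref{uni}(i).

Now $\widehat\lambda(F^\pm)=\lambda(q^\pm)$ and $\rho(F^\pm)=O^*(1)$. Taking expectations in (\ref{point}) and using (\ref{transfer}), we obtain
\[
\mu'\{\mathbf 0\}\ge\lambda(q^-)-O^*(\eta)\ge p-\eps,\qquad
1-\mu'(\Phi)\le\lambda(q^+)+O^*(\eta)\le p+\eps
\]
for large $\kappa$. This proves (a).

\subsection{Instances With a Solution}

Now $t_z$ exists for all $z\in Z$. Let $\lambda^a$, $a=0,1$, be the measures of Lemma \ref{uni}(ii). On the parabola, a monomial $t^iy^j$ with $(i,j)\in D^*$ is a polynomial in $t$ of degree $i+2j\le r$. So $\widehat\lambda$ and $\widehat{\lambda^a}$ agree on it. Both measures live where $t$ and $y$ are $O^*(1)$, so (\ref{basis}) gives
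\[
\widehat\lambda(f_{i,j})-\widehat{\lambda^a}(f_{i,j})=O^*(1/B),\qquad (i,j)\in D^*.
\]

We remove this discrepancy on $G$. The monomials indexed by $D^*$ have degree at most $k$ in each variable, so they are linearly independent on $G$. Choose $|D^*|$ points of $G$ at which their matrix of values is invertible. This matrix depends only on $D$, and the matrix of values of the $f_{i,j}$ differs from it by $O(1/B)$. For large $\kappa$ the latter thus has a bounded inverse. Hence there is a signed measure $\chi_a$ on $G$, with masses $O^*(1/B)=O^*(\eta^2)$, which is $D$-equivalent to $\widehat\lambda-\widehat{\lambda^a}$. Put
\[
\mu_a=(1-\eta)\widehat{\lambda^a}+\big((1-\eta)\chi_a+\eta\rho\big).
\]
The bracket is non-negative for large $\kappa$, because $\eta\rho$ has mass $\eta/(k+1)^2$ at each point of $G$. So $\mu_a$ is non-negative and $D$-equivalent to $\mu$; in particular it has total mass one. Finally, $\mu_0(\Phi)$ and $\mu_1\{\mathbf 0\}$ are at least $(1-\eta)(1-\eps/2)\ge1-\eps$. This proves (b), and Proposition \ref{core}. \qed

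\section{Hardness of the Optimal Bounds}

\subsection{Wild Sets}

\begin{proof}[Proof of Theorem \ref{main}(b)]
Let $C$ be a component which witnesses that $D$ is wild, and let $\alpha\ne\beta$ be elements of order three supported in $C$. Take a rooted spanning tree of $C$. The sum of $\alpha_i-\beta_i$ over $C$ is zero. If the sum over each vertex together with its descendants were also zero, induction from the leaves would give $\alpha=\beta$. So deleting a suitable edge splits the tree into subtrees $C_1,C_2$ such that the map
\[
\pi(\gamma)=\Big(\sum_{i\in C_1}\gamma_i,\ \sum_{i\in C_2}\gamma_i\Big)
\]
separates $\alpha$ from $\beta$. Let $D'$ be the image under $\pi$ of the elements of $D$ supported in $C$. It is a lower set. It contains $(2,0)$ and $(0,2)$, and also $(1,1)$ because of the deleted edge. It contains two elements of order three and one of order four. Thus $D'$ is wild.

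Put $\theta=1$ if $\mathcal E=\{X\ge u\}$, and $\theta=0$ if $\mathcal E=\{X=u\}$. Apply Proposition \ref{core} to $D'$ with $u_0=\max_iu_i$, replacing $p$ by $1-p$ if $\theta=1$. Transport $\mu$ by
\begin{equation}\label{embed}
X_i=u_i+s\ \ (i\in C_1),\qquad X_i=u_i-\theta+t\ \ (i\in C_2),\qquad X_i=u_i\ \ (i\notin C).
\end{equation}
In the three cases take $n_i=u_i+m$, $n_i=u_i-\theta+n$ and $n_i=u_i$ respectively.

Consider any distribution of $X$ which has the same moments $S_\gamma$, $\gamma\in D$. For $i\notin C$ it has $EX_i=n_i$, so $X_i=u_i$ almost surely. For an edge $ij$ of either subtree, the polynomial $(x_i-u_i-x_j+u_j)^2$ lies in $V_D$ and so has expectation zero. Hence the distribution is the image under (\ref{embed}) of a measure on $\Omega$. By translation invariance, the restriction of $V_D$ to the plane (\ref{embed}) is $V_{D'}$. So measures on this plane have the same moments indexed by $D$ exactly when they are $D'$-equivalent.

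If $\theta=0$, then $\mathcal E$ contains the image of the origin and misses that of $\Phi$. If $\theta=1$, the reverse holds. Proposition \ref{core} now gives the first alternative of (\ref{gap}) when the instance has no solution, and the second when it has one.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
With $p=1$, it is NP-hard to distinguish $L\ge1-\eps$ from $L\le\eps$. An approximation with error less than $1/2-\eps$ would distinguish them, and $\eps$ is arbitrary. So would a valid lower bound which exceeded $\eps$ whenever $L\ge1-\eps$. For $U$ take $p=0$.
\end{proof}

\subsection{Bounds Without Marginal Moments}

Put
\[
\phi(s,t)=\Big[\binom{s+u}u\binom{t+v}v\Big]^{-1},\qquad s,t\ge0 .
\]
To a distribution of $(S,T)$ associate the measure $\nu$ on $\mathbb N^2$ with $\nu\{(s,t)\}=P(S=s+u,T=t+v)/\phi(s,t)$. The identity $\binom Si\binom iu=\binom Su\binom{S-u}{i-u}$ gives, for $i\ge u$ and $j\ge v$,
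\begin{equation}\label{bias}
\binom iu\binom jvS_{i,j}=\nu\left(\binom s{i-u}\binom t{j-v}\right),\qquad P(S\ge u,T\ge v)=\nu(\phi).
\end{equation}
Conversely, every non-negative $\nu$ on the appropriate range with $\nu(\phi)\le1$ arises in this way: place the remaining probability at $S=T=0$.

\begin{proof}[Proof of Theorem \ref{second}(b)]
The set $D=\{0,\dots,k-u\}\times\{0,\dots,l-v\}$ is wild. Apply Proposition \ref{core} with $u_0=0$ and with $\eps/2$ in place of $\eps$. Take families of sizes $m+u$ and $n+v$, and the distribution associated with $\nu=\mu$; this is allowed since $\phi\le1$. By (\ref{bias}), the measures associated with distributions having the same moments (\ref{chung}) are exactly the probability measures $\nu$ on $\Omega_+$ which are $D$-equivalent to $\mu$. Since $\phi(\mathbf 0)=1$ and $\phi\le1/(s+1)\le\eps/2$ on $\Phi$,
\[
\nu\{\mathbf 0\}\le P(S\ge u,T\ge v)\le1-\nu(\Phi)+\eps/2 .
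\]
The two parts of Proposition \ref{core} give the two alternatives of (\ref{gap}). The proof of Corollary \ref{cor} then applies unchanged.
\end{proof}

\section{Computation of the Optimal Bounds}

A \emph{box} is a product of finite intervals of integers. All polynomials in this section have rational coefficients and bounded degree. We use a standard form of Lenstra's method, whose proof is recalled in the Appendix.

\begin{lemma}\label{cut}
Let $C\subset\mathbb Z^d$ be a box, with $d$ fixed, and suppose a rational vector $g(x)$ can be computed in polynomial time for each $x\in C$. Then one can list in polynomial time points of $C$ such that no $y\in C$ satisfies $g(x)\cdot(y-x)<0$ for every listed $x$.
\end{lemma}

\subsection{Minimization Over Sample Points}

\begin{proposition}\label{min}
If $D$ is tame, a minimizer of any $f\in V_D$ over a box can be found in polynomial time.
\end{proposition}

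\begin{proof}
If $2e_i\notin D$, then $f$ is affine in $x_i$, and we may fix $x_i$ at one of its two extreme values. This gives at most $2^d$ cases. The support of each remaining monomial is a clique of the graph. So $f$ becomes a sum of polynomials, one for each component, which we minimize separately.

If a component supports no element of order four, its polynomial is at most cubic. Otherwise it supports only one element of order three. An index of order at least four which involves two variables lies above two distinct indices of order three. Hence all indices of order at least three in this component are multiples of one unit vector. Its polynomial is thus a quadratic plus a polynomial in one variable. It remains to treat these two kinds of polynomial, on a box $\prod_i\{0,\dots,n_i\}$. Write $H_x(h)=h^{\top}\nabla^2f(x)h$.

\smallskip
\emph{Step 1: convex boxes.} Suppose $H_x(h)\ge0$ for all $x$ in the convex hull of a box $C$ and all $h\in C-C$. Then $f$ is convex on the segment between any two points of $C$, so $f(y)<f(x)$ implies $\nabla f(x)\cdot(y-x)<0$. The list given by Lemma \ref{cut} with $g=\nabla f$ therefore contains a minimizer over $C$.

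\smallskip
\emph{Step 2: testing a quadratic form.} Given a quadratic form $q$ and a box $\Delta=-\Delta$, we can find an $h\in\Delta$ with $q(h)<0$, or verify that there is none. Put $\Delta_j=\Delta\cap[-2^j,2^j]^d$, and inspect $\Delta_0$ directly. If $q\ge0$ on $\Delta_j$, cover $\Delta_{j+1}$ by at most $4^d$ sub-boxes $C$ with $C-C\subset\Delta_j$, and minimize $q$ on each by Step 1. Continue until a negative value appears or $\Delta_j=\Delta$.

\smallskip
\emph{Step 3: cubics.} The integers in $[0,n]$ are covered by $O(\log(n+2))$ intervals $J$ with $J+(J-J)\subset[0,n]$. Indeed, take $\{0\}$, the integers in each $[2^j,2^{j+1}]\cap[0,n/2]$, and the mirror images of these sets. Call a product of such intervals a \emph{cell}. There are polynomially many cells.

For $f$ of degree at most three, $H_y(h)=f(y+h)+f(y-h)-2f(y)$, and this is affine in $y$. Thus if a cell $C$ contains a global minimizer $y$, then $H_y(h)\ge0$ for all $h\in C-C$. For $x\in C$, test $H_x$ on $C-C$ by Step 2, and define $g(x)$ as follows.
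\begin{itemize}
\item If an $h$ with $H_x(h)<0$ is found, let $g(x)$ be minus the gradient of the affine function $z\mapsto H_z(h)$. Then $g(x)\cdot(y-x)=H_x(h)-H_y(h)<0$.
\item Otherwise let $g(x)=\nabla f(x)$. The second derivative of $f$ along the segment from $x$ to $y$ is affine and is non-negative at both ends. So $g(x)\cdot(y-x)\le f(y)-f(x)$.
\end{itemize}
In both cases $g(x)\cdot(y-x)<0$ unless $x$ is itself a global minimizer. Hence Lemma \ref{cut}, applied to every cell, lists a global minimizer.

\smallskip
\emph{Step 4: a quadratic plus a univariate polynomial.} Let $f=Q(x)+\psi(x_1)$, where $\deg Q\le2$ and $\deg\psi\ge4$. Consider in turn each cell $C'$ for the variables other than $x_1$. Put $\Delta_j=\{-2^j,\dots,2^j\}\times(C'-C')$. Call a real $\xi$ \emph{$j$-good} if
\[
h^{\top}\nabla^2Q\,h+\psi''(\xi)h_1^2\ge0\qquad\text{for all }h\in\Delta_j .
\]
Step 2 tests this for integer $\xi$. The $j$-good points form a set $\{\xi:\psi''(\xi)\ge\kappa_j\}$, where possibly $\kappa_j=+\infty$.

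We process dyadic intervals $I=[a,a+2^j)$, $a\in2^j\mathbb Z$, starting from one which contains $[0,n_1]$. Discard $I$ if it misses $[0,n_1]$. If $j=0$, fix $x_1=a$ and use Step 3. Otherwise put $I^*=[a-2^j,a+2^{j+1}]$. Suppose that $I^*\subset[0,n_1]$ and that $\psi'''$ has no zero in $I^*$, which Sturm's theorem decides. Then $\psi''$ is monotone on $I^*$, and two cases can be settled at once.
\begin{itemize}
\item If both ends of $I^*$ are $j$-good, so is all of $I^*$. Minimize over the integer points of $I\times C'$ by Step 1.
\item If neither end is $j$-good, take a violating $h$ at the end where $\psi''$ is larger. Then $H_x(h)<0$ whenever $x_1\in I^*$. For integer $x\in I\times C'$ the points $x\pm h$ lie in the box, and $f(x+h)+f(x-h)<2f(x)$. So $I\times C'$ contains no global minimizer, and we discard $I$.
\end{itemize}
In every other case, bisect $I$. Then $I^*$ contains $0$, $n_1$, a zero of $\psi'''$, or a solution of $\psi''=\kappa_j$. The number of such points is bounded, and each lies in at most four of the intervals $I^*$ of level $j$. So a bounded number of intervals are bisected at each of the $O(\log(n_1+2))$ levels. The best point found is a global minimizer.
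\end{proof}

\subsection{The Bounds}

We use the equivalence of separation and optimization (Gr\"otschel, Lov\'asz and Schrijver, 1988, \S\S6.4--6.5). Suppose a linear programme has constraints of polynomial bit length, and a constraint violated by a given rational point can be found in polynomial time whenever one exists. Then optimal primal and dual solutions, when they exist, can be computed in polynomial time.

\begin{proof}[Proof of Theorem \ref{main}(a)]
The set $\mathcal E$ is a box, and its complement is a union of at most $2d$ boxes. To separate in (\ref{dual}) it suffices to maximize $\sum c_\alpha\binom x\alpha\in V_D$ on each of them, which Proposition \ref{min} does. The two optimal solutions are the required inequality and distribution. For $U$, exchange $\mathcal E$ with its complement.
\end{proof}

\begin{proof}[Proof of Theorem \ref{second}(a)]
By symmetry let $k\le u+1$. We may assume $m\ge u$, $n\ge v$ and $\eps\le1$. Let $\mathcal M$ be the compact convex set of non-negative measures $\nu$ on $\{0,\dots,m-u\}\times\{0,\dots,n-v\}$ which satisfy the moment equations in (\ref{bias}) for the given data. Some member has $\nu(\phi)\le1$, so
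\[
L=\min_{\mathcal M}\nu(\phi),\qquad U=\min\big(1,\max_{\mathcal M}\nu(\phi)\big).
\]
The integrands in the moment equations are affine in $s$. So we remain in $\mathcal M$ if we split a mass at $(s,t)$ between $(s',t)$ and $(s'',t)$, with $s'\le s\le s''$, keeping the mean of $s$. As $\phi$ is convex in $s$, the maximum is attained on the two lines $s=0$ and $s=m-u$.

For the minimum put $s_0=0$. While $s_i<m-u$, let $s_{i+1}$ be the larger of $s_i+1$ and the greatest $s\le m-u$ with $\binom{s+u}u\le(1+\eps)\binom{s_i+u}u$. Every two steps multiply $\binom{s_i+u}u$ by more than $1+\eps$, so there are $O(\eps^{-1}\log(m+1))$ points $s_i$. Splitting each mass between the neighbouring lines $s=s_i$ multiplies $\nu(\phi)$ by at most $1+\eps$. The minimum over measures on these lines thus lies in $[L,(1+\eps)L]$.

In both restricted programmes, the dual constraints on one line become, after division by $\phi$, a polynomial inequality of fixed degree in the single integer variable $t$. Proposition \ref{min} with $d=1$ provides the separation.
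\end{proof}

\section{Proofs of the Three Lemmas}

\begin{proof}[Proof of Lemma \ref{uni}]
By moving $p$ slightly and halving $\eps$, we may assume that $p$ is rational and $p<1$. Choose a rational $\eta>0$ with $4\eta<\min(\eps,1-p)$. We first treat $\zeta_z=z$.

Let $\ell_0,\dots,\ell_4$ be the Lagrange polynomials for the nodes $0,\dots,4$. For an integer $M\ge2$ the signed measures
\[
\sigma=\sum_{j=0}^4\ell_j(1/M)\delta_{jM}-\delta_1,\qquad
\tau=\frac1{32}\sum_{j=0}^5(-1)^{j+1}\binom5j\delta_{jM}
\]
annihilate polynomials of degree at most four. The masses of $\sigma$ differ from those of $\delta_0-\delta_1$ by $O(1/M)$. Put
\begin{gather*}
\omega=p\delta_0+(1-p-2\eta)\delta_1+\eta\delta_{2M}+\eta\delta_{4M},\\
\omega^0=\omega+\eta\tau-(p-\eta)\sigma,\qquad \omega^1=\omega+\eta\tau+(1-p-3\eta)\sigma .
\end{gather*}
As $M\to\infty$, the masses at $0$ and $1$ tend to $(31\eta/32,\,1-3\eta)$ for $\omega^0$, and to $(1-3\eta-\eta/32,\,\eta)$ for $\omega^1$. For both measures, the masses at $M,\dots,5M$ tend to $(5,22,10,27,1)\eta/32$. Fix $M$ so large that all these masses are positive, $\omega^0\{0\}<\eps$ and $\omega^1\{0\}>1-\eps$.

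The three measures agree up to degree four. We match the higher moments at distant points. Let $R>5M$ be a large perfect square, and let $\tilde\ell_1,\dots,\tilde\ell_{r+1}$ be the Lagrange polynomials for the nodes $1,\dots,r+1$. For $a=0,1$ put
\[
\chi^a=\sum_{j=1}^{r+1}(\omega^a-\omega)\big(\tilde\ell_j(\cdot/R)\big)\,\delta_{jR},\qquad
\pi=R^{-9/2}\sum_{j=1}^{r+1}\delta_{jR}.
\]
Then $\chi^a$ agrees with $\omega^a-\omega$ up to degree $r$. Its masses are $O(R^{-5})$, because $\omega^a-\omega$ annihilates the terms of degree at most four in $\tilde\ell_j(z/R)$. Define
\[
\lambda=\frac{\omega+\pi}{1+\pi(1)},\qquad \lambda^a=\frac{\omega^a+\pi-\chi^a}{1+\pi(1)},
\]
and
\[
Z_0=\{0,1,2M,4M\}\cup\{R,2R,\dots,(r+1)R\},\qquad Z=Z_0\cup\{M,3M,5M\}.
\]
For large $R$, both $\lambda^a$ have positive mass at every point of $Z$, and (ii) holds.

Let $g$ be the cubic which is $1$ at $0$ and vanishes at $1,2M,4M$. Put
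\[
q^\pm(z)=g(z)\pm\big(z(z-1)(z-2M)(z-4M)+\eta\big).
\]
The pointwise inequalities in (i) are clear at $0,1,2M,4M$. They hold at the points $jR$ for large $R$, since the quartic term dominates there. Also $\lambda(q^\pm)=p\pm\eta+O(R^{-1/2})$. So (i) holds, and we fix $R$.

Finally move each $z$ to $\zeta_z$, keeping the masses. The strict inequalities in (i) persist if $\eps_1$ is small. The moments of $\lambda$ and $\lambda^a$ up to degree $r$ now differ by $O(\eps_1)$. The Vandermonde matrix of the $r+1$ distant points has a bounded inverse, so changes of size $O(\eps_1)$ in the masses of $\lambda^a$ at those points restore equality. The masses remain positive if $\eps_1$ is small.
\end{proof}

\begin{proof}[Proof of Lemma \ref{arith}]
Put $K=\max Z+2$ and $W=K(2A+\sum_ia_i+1)$. Form a list of positive weights $w_1,\dots,w_J$ consisting of the numbers $Ka_i$ and of the \emph{selectors}
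\[
W+z\quad(z\in Z_0),\qquad W-KA+z\quad(z\in Z\setminus Z_0).
\]
A subset with no selector has sum at most $W-K$. One with two or more selectors has sum at least $W+K$. One with a single selector has sum $W+z+Kj$ for some integer $j$, and this lies in $[W,W+K-1]$ only if $j=0$. Thus the subsets with sum in $[W,W+K-1]$ are exactly the following, each with sum $W+z$:
\begin{itemize}
\item the selector of some $z\in Z_0$, alone;
\item the selector of some $z\in Z\setminus Z_0$, together with a solution of the instance.
\end{itemize}

Put $\Sigma=1+\sum_jw_j$. Let $b_j$ be the least power of the $j$th prime which exceeds $4J\Sigma(u_0+1)/\eps_1$. Choose an integer $\beta_j$, not divisible by that prime, with $0<\beta_j-b_jw_j/\Sigma\le2$. Define
\[
b=\prod_jb_j,\qquad \theta_j=b\beta_j/b_j,\qquad H=\sum_j\theta_j,\qquad \Lambda=b/\Sigma .
\]
These numbers have polynomial length, and $\Lambda\ge4(u_0+1)$. Also $0<\theta_j/\Lambda-w_j\le\eps_1/(2J)$, so for every subset $I$,
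\begin{equation}\label{close}
0\le\frac1\Lambda\sum_{j\in I}\theta_j-\sum_{j\in I}w_j\le\frac{\eps_1}2 .
\end{equation}
In particular $H<b$.

Modulo $b_j$, the number $\theta_j$ is a unit and the other $\theta_i$ vanish. So $H\equiv\theta_j$, and the $j$th prime cannot divide both $x$ and $H-x$. Hence $b_j$ divides $x(H-x)$ exactly when $x\equiv0$ or $x\equiv\theta_j$ modulo $b_j$. By the Chinese remainder theorem, the integers $x\in[0,b)$ for which $b$ divides $x(H-x)$ are exactly the subset sums of the $\theta_j$.

Let $x_0$ be the $\theta_j$ belonging to the selector of $z=0$. Put $c=H-2x_0$ and $n=\lfloor(K-1)\Lambda\rfloor$, so that $|c|<b$ and $u_0<n<b$. With $x=x_0+t$ we have $x(H-x)\equiv t(c-t)$ modulo $b$. If $-u_0\le t\le n$, then $x/\Lambda$ lies in $[W-1/4,\,W+K-1+\eps_1/2]$. Since $\Sigma>W+K$, this gives $x\in[0,b)$. Therefore $\mathcal T$ consists of the numbers $t=\sum_{j\in I}\theta_j-x_0$ which lie in $[-u_0,n]$.

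By (\ref{close}), $t/\Lambda$ is within $\eps_1/2$ of the integer $\sum_{j\in I}w_j-W$. If $t\in[-u_0,n]$, this integer lies in $[0,K-1]$, so $I$ is one of the subsets listed above. Conversely, a listed subset with sum $W+z$ gives $|t/\Lambda-z|\le\eps_1/2$. Here $t=0$ if $z=0$, and $0<t\le n$ otherwise. The single selectors give the numbers $t_z$, $z\in Z_0$, explicitly, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{shear}]
Fix an order $h$ with $N_h>0$, and let $I=\{a:(a,h-a)\in D\}$, so that $|I|=N_h$. With $\xi=y/(Bt)$,
\[
s^at^{h-a}=B^at^h(1+\xi)^a .
\]
The matrix with entries $\binom aj$, for $a\in I$ and $0\le j<N_h$, is invertible, since a nonzero polynomial in $a$ of degree less than $N_h$ cannot vanish on $I$. So the span of the $(1+\xi)^a$, $a\in I$, has a basis of the form
\[
\xi^j+\sum_{j'=N_h}^h\gamma_{h-j,j,j'}\,\xi^{j'},\qquad 0\le j<N_h,
\]
with coefficients which depend only on $I$. Multiplying the $j$th element by $B^jt^h$ gives (\ref{basis}) with $i=h-j$.
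\end{proof}

\section{Conclusion}

For every lower set of binomial moments, the optimal bounds are either exactly computable in polynomial time, or NP-hard to approximate within any constant less than $1/2$. The boundary is given by a count of moments of orders three and four. For the moments of the bivariate Fr\'echet and Gumbel inequalities, approximation breaks down at $k=l=3$. Beyond these boundaries, unless ${\rm P}={\rm NP}$, no efficiently evaluated inequality can be uniformly close to optimal, whether it is linear, quadratic or of product form.

These are worst-case statements. The hard instances have exponentially many events and exactly known moments, and for small families (\ref{dual}) can be solved directly. Index sets which are not lower sets, apart from (\ref{chung}), remain to be classified.

\section*{Appendix}

We prove Lemma \ref{cut}. Two facts from Lenstra's algorithm are needed (Lenstra, 1983; Schrijver, 1986, \S18.4). In fixed dimension there are constants $\gamma,\gamma'$ such that the following can be done in polynomial time. For a full-dimensional rational polytope $\mathcal P$, one can find a point $z$ and an ellipsoid $\mathcal B$ centred at the origin with $z+\mathcal B\subset\mathcal P\subset z+\gamma\mathcal B$. For a rational ellipsoid, one can find either an integer point in it, or a nonzero integer linear form whose range on it has length at most $\gamma'$.

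Scale each $g(x)$ to be an integer vector, and start with $\mathcal P$ equal to the convex hull of $C$. Apply the second fact to $z+\frac12\mathcal B$. If it yields an integer point $x$, list $x$ and intersect $\mathcal P$ with $\{y:g(x)\cdot(y-x)\le-1\}$. This keeps every integer point which satisfies the strict inequality of the lemma. It removes at least half of $x+\frac12\mathcal B\subset\mathcal P$, and hence a fixed fraction of the volume of $\mathcal P$.

All the cuts are made at points of $C$, so their bit length is bounded by one polynomial. A full-dimensional polytope defined by such inequalities has volume at least $2^{-K}$, with $K$ polynomially bounded. After polynomially many cuts, therefore, either $\mathcal P$ is empty or of lower dimension, or we obtain an integer form whose range on $\mathcal P$ has length at most $2\gamma\gamma'$. The remaining integer points then lie on a bounded number of lattice hyperplanes. Repeat the procedure within each of them, in lattice coordinates; in dimension zero, list the remaining point. The recursion has depth at most $d$, so it takes polynomial time. It ends with every point of $C$ excluded by some listed point. \qed

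\end{document}
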